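# Balancing the stations of a planar bike hire system: an approximation scheme for well-stocked stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck of capacity $C$ has to bring the number of bikes on each vertex $v$ of a graph from $x_v$ to $y_v$, and may leave bikes temporarily on any vertex. Benchimol et al. solved this problem on trees, where an integer program counting the traversals of the edges gives the optimal cost.

We prove that this integer program has a polynomial time approximation scheme on all planar graphs, with the capacity and the numbers of bikes written in binary. Hence the balancing problem has such a scheme on planar graphs when every station $v$ starts and ends with at least $C\deg(v)$ bikes. With no assumption on the stocks, we get a $(2+\varepsilon)$-approximation for closed routes in planar graphs. The main tool is a convexity theorem: any average of planar solutions lies within a bounded number of truckloads of a true solution of almost the same cost.

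## 1. A truck on a street map

The truck that balances a bike hire system at night does two jobs at once. It calls at every unbalanced station, as a traveling salesman would. It also hauls bikes from full districts to empty ones, as in a transportation problem. On a planar map, the first job alone can be planned almost optimally, and the second exactly.

The known approximation algorithms pay for the two jobs separately and lose a constant factor. An almost optimal route has to make the same trips serve both. Cutting the map into simple pieces, as one does for the salesman, is not enough: the pieces must agree on how many bikes they exchange, and these numbers may be exponential in the size of the input. We show that linear programming can settle all these exchanges at once.

## 2. Results, notations and plan

### 2.1. Previous works and results

For the $C$-delivery TSP in a general metric, with the bikes listed one by one, Chalasani and Motwani [7] obtained the ratio $9.5$. It was lowered to about $5$ by Charikar, Khuller and Raghavachari [8], and recently to $13/4$ by He and Zhang [14].

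Benchimol et al. [5] introduced the STATIC STATIONS BALANCING PROBLEM (SSBP), in which temporary drops are allowed and numbers are written in binary. They adapted the ratio $9.5$ to this setting. They also gave a lower bound by an integer program, their program (2), and proved it exact on trees. Chemla, Meunier and Wolfler Calvo [9] solve a related relaxation by branch-and-cut.

On planar graphs, Klein [15] gave an approximation scheme for the subset TSP. Becker, Klein and Schild [4] gave one for vehicle routing from a single depot with bounded capacity. Le [17] embeds planar graphs into graphs of treewidth $O(\log n/\varepsilon)$, which gives schemes for problems solvable in time singly exponential in the treewidth. The natural dynamic program for the SSBP is not of this kind, since it stores a number of bikes for each vertex of a bag. To our knowledge, nothing better was known for the SSBP on planar graphs than on general ones.

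We give a deterministic approximation scheme for the integer program of [5] on planar graphs. There is no restriction on the capacity, the imbalances, or the number of stations in excess or in default. We deduce a scheme for the planar SSBP when every station keeps a reserve of one truckload per incident street. Without this reserve we do not obtain a scheme, but only the ratio $2+\varepsilon$ for closed routes.

Several ingredients are borrowed. Measuring loads from half the capacity underlies the lower bound used in [8, 14]. Describing planar flows by potentials on faces is classical [13]. The overall strategy (find a light subgraph, then cut it by layers) is that of Baker [3] and Klein [15]. Enumerating optimal pieces on a few portals comes from Borradaile, Klein and Mathieu [6]. The mixing operation of Section 5 is a discrete relative of lamination in the calculus of variations [10]. Our contributions are the convexity theorem, its use in rounding a linear program with binary data, and a light subgraph that respects capacities.

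### 2.2. Notations and tools

Edges have an arbitrary reference orientation. A *flow* assigns to each edge a real number, or an element of a specified abelian group. Its *divergence* at a vertex is the outflow minus the inflow. We write $\mathbf 1_U$ for the indicator vector of $U$, $\delta(U)$ for the set of edges with exactly one end in $U$, and $w(U)=\sum_{u\in U}w_u$.

A graph has *treedepth* at most $t$ if its vertices can be arranged in a rooted forest with $t$ levels so that the ends of every edge lie on a common root-to-leaf path. Such a graph has no path with $2^t$ vertices.

We use four published results on planar graphs.

**Fact 1** ([11]). For every integer $a\ge1$ there is a $t$ with the following property. In every planar graph with nonnegative vertex weights, one can delete vertices carrying at most $1/a$ of the total weight and leave treedepth at most $t$.

**Fact 2** (strips; [15], see also [6]). Let $T$ be a tree in a connected plane graph $G$ with edge costs $c$. One can compute in polynomial time a connected subgraph $T^+\supseteq T$ of cost $O(c(T)/\varepsilon)$, and cut $G$ along $T^+$ into connected planar graphs, the *strips*, as follows.

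- A vertex outside $T^+$ lies in one strip, with all its edges. A vertex of $T^+$ may have several copies.
- In a strip $R$, these copies are the vertices of two paths $S$ and $N$ with the same first vertex. The distance between two vertices along $S$, or along $N$, is at most $1+\varepsilon$ times their distance in $R$.
- The paths $S$ and $N$ of all the strips cost $O(c(T)/\varepsilon)$ in total.

(Our $S$ is the southern boundary of the strip without its last edge.)

**Fact 3** (subset spanner; [15]). Given a set $Z$ of vertices of a planar graph, one can compute in polynomial time a subgraph preserving the distances within $Z$ up to a factor $1+\varepsilon$, whose cost is $O_\varepsilon(1)$ times that of a minimum Steiner tree on $Z$.

**Fact 4** ([16, 18]). For every planar graph with edge costs and every $\Delta>0$, there is a random partition of the vertices in which vertices of the same part are at distance at most $\Delta$, and any $u,v$ are separated with probability $O(\operatorname{dist}(u,v)/\Delta)$.

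### 2.3. Plan

Section 3 gives the model and the main theorems. Section 4 turns solutions of the integer program into routes. Section 5 proves the convexity theorem. Section 6 derives an algorithm whose error depends on the total cost of the graph, and Section 7 removes this dependence. Section 8 lists open questions.

## 3. The model

We use the model of [5]. The graph $G=(V,E)$ is connected, with $n$ vertices, $m$ edges and positive integer costs $c_e$. Every vertex is a station and can hold any number of bikes. In a *move*, the truck takes at most $C$ of the bikes present at its current vertex, traverses an edge $e$ at cost $c_e$, and leaves them at the other end.

> STATIC STATIONS BALANCING PROBLEM
>
> **Instance:** $G$, $c$, an integer $C\ge1$, vectors $x,y\in\mathbb Z_+^V$ with $x(V)=y(V)$, and vertices $p,q$. All numbers are in binary.
>
> **Task:** Find a cheapest *route*, that is, a sequence of moves taking the truck from $p$ to $q$ and the stocks from $x$ to $y$.

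The optimal cost is denoted by OPT. A route may be exponentially long, so ours are output with repetition counts. An instance is *well stocked* if $\min(x_v,y_v)\ge C\deg(v)$ for all $v$.

Define
$$W=\{p,q\}\cup\{v:x_v\ne y_v\},\qquad b=\frac2C(x-y)-\mathbf 1_p+\mathbf 1_q .$$
We assume $|W|\ge2$, since otherwise there is nothing to do. A vector $z\in\mathbb Z_+^E$ is *admissible* if

- **(A1)** $z(\delta(v))\equiv\mathbf 1_p(v)+\mathbf 1_q(v)\pmod 2$ for every $v$;
- **(A2)** $W$ lies in one connected component of the support of $z$;
- **(A3)** some real flow $f$ with divergence $b$ satisfies $|f_e|\le z_e$ for all $e$.

Let LB be the minimum of $c\cdot z$ over the admissible vectors. The traversal counts of any route are admissible: to get (A3), let a move carrying $k$ bikes contribute $2k/C-1$ to the flow in its direction. Hence $\mathrm{LB}\le\mathrm{OPT}$.

Given (A1), the max-flow min-cut theorem shows that (A3) is equivalent to
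$$z(\delta(U))\ge2\left\lceil\frac{x(U)-y(U)}C\right\rceil-\mathbf 1_p(U)+\mathbf 1_q(U)\qquad\text{for all }U\subseteq V.$$
Thus LB is the value of program (2) of [5], except that for $p\neq q$ we also prescribe the parities at $p$ and $q$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a polynomial time algorithm that, for any instance on a planar graph, finds an admissible vector of cost at most $(1+\varepsilon)\mathrm{LB}$.*

**Theorem 2.** *For every fixed $\varepsilon>0$ and any instance on a planar graph, one can find in polynomial time*

1. *a route of cost at most $(1+\varepsilon)\mathrm{OPT}$, if the instance is well stocked;*
2. *a route of cost at most $(2+\varepsilon)\mathrm{OPT}$, whatever the stocks, if $p=q$.*

The degree of the polynomial depends on $\varepsilon$. No fully polynomial scheme exists in the first case unless $\mathbf P=\mathbf{NP}$. Indeed, the Hamiltonian cycle problem is $\mathbf{NP}$-complete in cubic planar bipartite graphs [1], and the unit cost reduction of [5, Theorem 2] still works when $3C$ is added to all the $x_v$ and $y_v$.

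## 4. From admissible vectors to routes

Theorem 2 follows from Theorem 1 and the two propositions below, which hold in any graph. Given an admissible $z$, we first discard the components of its support that avoid $W$. The vector remains admissible, and its support $H$ is now connected.

**Proposition 1.** *In a well-stocked instance, an admissible $z$ can be turned in polynomial time into a route of cost at most $c\cdot z$.*

*Proof.* On each edge of $H$, write $z_e=z'_e+2k_e$ with $z'_e\in\{1,2\}$. The multigraph with multiplicities $z'$ has an Eulerian trail from $p$ to $q$. Orient it along this trail, and add $k_e$ arcs in each direction of $e$. The number of arcs leaving a set $U$ is
$$\tfrac12\big(z(\delta(U))+\mathbf 1_p(U)-\mathbf 1_q(U)\big)\ \ge\ \frac{x(U)-y(U)}C .$$
So there is an integer flow with divergence $x-y$ that puts at most $C$ on each arc. Let $g_e$ be its net value on $e$.

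If the trail uses $e$ forwards $\alpha$ times and backwards $\beta$ times, then $-C(\beta+k_e)\le g_e\le C(\alpha+k_e)$. As $\alpha+\beta\ge1$, there are integers $g'_e,j_e$ with
$$g_e=g'_e+Cj_e,\qquad -C\beta\le g'_e\le C\alpha,\qquad |j_e|\le k_e .$$
The moves of the trail will carry $g'$. Cancel the cycles of the flow $j$, and decompose it into at most $m$ paths with integer multiplicities, each going from a vertex of positive divergence to one of negative divergence. One unit on a path stands for a *round trip*, driven full on the way out and empty on the way back.

The truck follows the trail. When it is at a vertex for the first time, it makes all the round trips that start there. It uses $e$ at most $z_e$ times and ends with the stocks $y$.

It remains to check that no stock becomes negative. The trail leaves $v$ at most $\deg(v)$ times and enters it at most $\deg(v)$ times. A round trip that merely passes through $v$ takes only what it brought. If no round trip starts at $v$, the stock is therefore always at least $x_v-C\deg(v)$. If some round trip starts at $v$, then none delivers there, and counting back from the final state shows that the stock is always at least $y_v-C\deg(v)$. □

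**Proposition 2.** *If $p=q$, an admissible $z$ can be turned in polynomial time into a route of cost at most $2\,c\cdot z$.*

*Proof.* The flow $Cf/2$ has divergence $x-y$. Hence there is an acyclic integer flow $g$ with this divergence and $|g_e|\le Cz_e$. Orient $H$ acyclically so that $g\ge0$.

We claim that a connected acyclically oriented graph has, from any vertex $p$, a closed walk with two properties. It uses each edge once in each direction. At each vertex, the forward traversals of the entering edges precede those of the leaving edges.

We argue by induction. Let $s$ be a sink. Root each component of $H-s$ at $p$ if it contains $p$, and at a neighbor of $s$ otherwise, and take its walk. For a component of the second kind, begin the walk with the edge from $s$ to the root and end it with the same edge back to $s$. For every remaining edge $us$, insert $u,s,u$ at the last visit to $u$. If $p=s$, concatenate the walks. Otherwise, insert the walks based at $s$ into the walk based at $p$, at one of its visits to $s$. Both properties hold, which proves the claim.

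Now replace the forward traversal of $e$ by $z_e$ forward moves carrying $g_e$ bikes in total, separated by empty returns. Every station receives all its incoming bikes before sending any, so its stock stays nonnegative. □

**Remark.** The factor $2$ is tight. On a cycle with $2k$ unit edges and $C=2k$, put all the bikes on the vertex opposite to $p=q$, and let every other vertex need one. Then $\mathrm{LB}\le 2k$. The truck needs $k$ moves to reach the bikes, and at least $3k-2$ more to visit all the vertices and end at $p$.

## 5. Convexity in planar graphs

From now on $G$ is embedded in the plane, with face set $F$. For a function $\varphi$ on $F$, let $\nabla_e\varphi$ be its value on the left of $e$ minus its value on the right. Over any abelian group, the flows with zero divergence are exactly the flows $\nabla\varphi$.

### 5.1. Labels on the faces

Let $\hat f$ be a flow with divergence $b$ minimizing $\sum_ec_e|\hat f_e|$. Let $\Gamma=\mathbb Z_2\times\mathbb Z_n$, and let $\hat\gamma$ be any $\Gamma$-valued flow with divergence
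$$\big(\mathbf 1_p+\mathbf 1_q,\ \ \mathbf 1_W-|W|\mathbf 1_p\big).$$
The two coordinates will express parity and connectivity. Put $M=3m$.

A *labeling* is a pair $\lambda=(\varphi,\sigma)$ with $\varphi\in[-M,M]^F$ and $\sigma\in\Gamma^F$. It defines
$$f_e(\varphi)=\hat f_e+\nabla_e\varphi,\qquad(\gamma'_e,\gamma''_e)=\hat\gamma_e+\nabla_e\sigma .$$
Let $\kappa_e(\lambda)$ be the least integer that is at least $|f_e(\varphi)|$, has parity $\gamma'_e$, and is positive if $\gamma''_e\ne0$. It depends only on $\nabla_e\varphi$ and $\nabla_e\sigma$, and
$$|f_e(\varphi)|\le\kappa_e(\lambda)\le|f_e(\varphi)|+2. \tag{1}$$

**Lemma 1.** *The vector $\kappa(\lambda)$ is admissible for every labeling $\lambda$, and it costs $\mathrm{LB}$ for some labeling.*

*Proof.* Conditions (A1) and (A3) are immediate. Let $U$ be a component of the support of $\kappa(\lambda)$, possibly a single vertex, with $p\notin U$. Since $\gamma''$ vanishes on $\delta(U)$, we have $|W\cap U|\equiv0\pmod n$. Thus $W\cap U=\emptyset$, which gives (A2).

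For the second assertion, choose an optimal $z$ and a flow $f$ as in (A3) so as to minimize $\|f-\hat f\|_1$. Write $f-\hat f$ as a positive combination of at most $m$ simple cycles, each following the direction of $f-\hat f$ on its edges.

Suppose that some cycle has weight at least $3$, and orient its edges along it. Let $E^+$ be the set of its edges with $\hat f_e\ge0$, and $E^-$ the set of the others. Pushing a little flow around the cycle cannot improve $\hat f$, so $c(E^+)\ge c(E^-)$. On $E^+$ we have $z_e\ge f_e\ge3$. Decrease $f$ by $2$ around the cycle, decrease $z$ by $2$ on $E^+$, and increase $z$ by $2$ on $E^-$. This preserves (A1)–(A3), does not increase the cost, and decreases $\|f-\hat f\|_1$, a contradiction.

Each cycle equals $\pm\nabla$ of the indicator of the faces it encloses. Hence $f=f(\varphi)$ for some $\varphi\in[-M,M]^F$. Take $\gamma'=z\bmod2$, and take $\gamma''$ with the required divergence on a tree that spans $W$ in the support of $z$. These flows come from some $\sigma$, and then $\kappa(\varphi,\sigma)\le z$. □

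### 5.2. Mixing labelings

Fix a set $B\subseteq E$, and let
$$\Phi(\lambda)=\sum_{e\notin B}c_e\kappa_e(\lambda).$$
This function is not convex, and averaging labelings destroys the roundings that made them cheap. The next theorem shows that the average can be followed closely all the same. The distance $2K$ does not depend on the instance.

**Theorem 3.** *Let $\lambda=(\varphi,\sigma)$ be a random labeling, let $\bar\varphi=\mathbb E\varphi$, and let $K>0$. There is a random labeling $\lambda^*=(\varphi^*,\sigma^*)$ such that*
$$\mathbb E\,\Phi(\lambda^*)\le e^{16/K}\,\mathbb E\,\Phi(\lambda)\qquad\text{and}\qquad\mathbb E\,|\varphi^*(i)-\bar\varphi(i)|\le2K\quad\text{for every face }i.$$

*Proof.* We first mix two fixed labelings $\lambda_0,\lambda_1$, with a parameter $h>0$. Choose $\theta$ uniformly in $[0,2h)$, and let $\chi(s)\in\{0,1\}$ be the parity of $\lfloor(s+\theta)/h\rfloor$. With $\psi=\varphi_1-\varphi_0$, define $\lambda'$ by
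$$\varphi'(i)=\varphi_0(i)+\int_0^{\psi(i)}\chi(s)\,ds,\qquad\sigma'(i)=\sigma_{\chi(\psi(i))}(i).$$
In words, the level lines of $\psi$ cut the plane into bands, and the two labelings are used on alternate bands.

The value $\varphi'(i)$ lies between $\varphi_0(i)$ and $\varphi_1(i)$, so $\lambda'$ is a labeling. Moreover,
$$\varphi'(i)-\frac{\varphi_0(i)+\varphi_1(i)}2=\int_0^{\psi(i)}\Big(\chi(s)-\frac12\Big)ds \tag{2}$$
has mean zero and absolute value at most $h/2$.

Consider an edge $e$, and let $I$ be the closed interval between the values of $\psi$ on its two sides. By (1),
$$|I|=|f_e(\varphi_1)-f_e(\varphi_0)|\le\kappa_e(\lambda_0)+\kappa_e(\lambda_1).$$
Let $\mu$ be the average of $\chi$ on $I$, or its value there if $I$ is a point. Then $\mathbb E\mu=1/2$ and
$$f_e(\varphi')=(1-\mu)f_e(\varphi_0)+\mu f_e(\varphi_1).$$
If $\chi$ is constant on $I$, then $\mu\in\{0,1\}$ and $\kappa_e(\lambda')=\kappa_e(\lambda_\mu)$. The other case has probability at most $|I|/h$, and (1) then gives
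$$\kappa_e(\lambda')\le(1-\mu)\kappa_e(\lambda_0)+\mu\kappa_e(\lambda_1)+2 .$$
Taking expectations and summing over the edges, we get
$$\mathbb E\,\Phi(\lambda')\le\Big(1+\frac4h\Big)\frac{\Phi(\lambda_0)+\Phi(\lambda_1)}2. \tag{3}$$

Now call a *round* the replacement of a random labeling by the mixture of two independent copies of it. By (2), a round preserves the mean $\bar\varphi$, and turns a variance $s^2$ at a face into at most $s^2/2+h^2/4$. Starting from $\lambda$, perform $J$ rounds with the decreasing parameters
$$h=K(4/3)^{J-1},\ \dots,\ K(4/3),\ K .$$
The final variance at each face is at most
$$2^{-J}M^2+\frac{K^2}4\sum_{j\ge0}\Big(\frac89\Big)^j=2^{-J}M^2+\frac94K^2,$$
which is at most $4K^2$ for large $J$. By (3), the expected cost has been multiplied by at most $\exp\big(\frac4K\sum_{j\ge0}(3/4)^j\big)=e^{16/K}$. □

The algorithm never performs this mixing. It uses only the existence of $\lambda^*$.

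## 6. An algorithm with an additive error

**Theorem 4.** *For fixed $\varepsilon,\eta>0$, one can find in polynomial time, in a planar graph, an admissible vector of cost at most $(1+\varepsilon)\mathrm{LB}+\eta\,c(E)$.*

Let $D$ be the dual graph, whose edges we identify with those of $G$. Loops are ignored when speaking of treedepth.

**Lemma 2.** *For every $\beta>0$ there is a $t$ such that one can find in polynomial time a set $B\subseteq E$ with $c(B)\le\beta c(E)$ for which $D-B$ has treedepth at most $t$.*

*Proof.* Weight each face by the cost of its boundary and apply Fact 1 with $a\ge4/\beta$. The edges around the deleted faces cost at most $\beta c(E)/2$, and their removal leaves treedepth at most some $t=t(\beta)$.

To compute a suitable set, group the edges between consecutive breadth-first layers of $D$ by the layer number modulo $\lceil2/\beta\rceil$, and remove the cheapest group. This costs at most $\beta c(E)/2$ and leaves bounded treewidth [3]. Having treedepth at most $t$ is expressible in monadic second-order logic. So, by [2], we can find in the remaining graph a cheapest edge set whose removal achieves it. By the first paragraph, this set costs at most $\beta c(E)/2$. □

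We use this set $B$ in the definition of $\Phi$. Bounded treedepth, unlike bounded treewidth, lets us handle a capacity written in binary.

**Lemma 3.** *Given rational numbers $\alpha_i$, $a_i$ and $\omega_i\ge0$ for $i\in F$, a labeling minimizing*
$$\Phi(\lambda)+\sum_{i\in F}\big(\alpha_i\varphi(i)+\omega_i|\varphi(i)-a_i|\big)$$
*can be found in polynomial time.*

*Proof.* Fix $\sigma$ and integers $z_e$, for $e\notin B$, that meet the parity and positivity conditions imposed by $\sigma$. Then $\kappa_e(\varphi,\sigma)\le z_e$ for all $e\notin B$ exactly when $\varphi$ belongs to the polytope
$$P_z=\{\varphi\in[-M,M]^F:\ |f_e(\varphi)|\le z_e\text{ for all }e\notin B\}.$$
Only finitely many pairs $(\sigma,z)$ matter, so the minimum is attained. Take an optimal labeling $\lambda$, and keep $\sigma$ and $z=\kappa(\lambda)$ fixed.

Call an edge $e\notin B$ *tight* if $|f_e(\varphi)|=z_e$, and a face $i$ *pinned* if $\varphi(i)\in\{-M,M,a_i\}$. Suppose that a component of the graph formed on $F$ by the tight edges has no pinned face. We can add a small constant of either sign to $\varphi$ on this component and stay in $P_z$. With $z$ fixed, the objective changes linearly. Move in a direction in which it does not increase, until a new edge is tight or a face is pinned. The number of components without a pinned face decreases. Hence we may assume that there is none.

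Every face $i$ is now joined to a pinned face by a path of tight edges. This path has fewer than $2^t$ edges, and along it $\nabla_e\varphi\equiv-\hat f_e\pmod1$. The path and the pinned value thus determine $\varphi(i)$ modulo $1$. So $\varphi(i)$ belongs to a list of at most $3(m+1)^{2^t}(2M+1)$ rational numbers that can be computed in advance.

Each face now has polynomially many possible labels. Each term of the objective involves one face, or two faces adjacent in $D-B$. Dynamic programming over a forest with $t$ levels, storing the labels of the ancestors, finds the optimum. □

*Proof of Theorem 4.* Choose an integer $K$ with $e^{16/K}\le1+\varepsilon$, and apply Lemma 2 with $\beta=\eta/(4K+2)$. On $B$ we use the convex cost
$$L(\varphi)=\sum_{e\in B}c_e|f_e(\varphi)|.$$

*The linear program.* The number $\tau_{\max}=\sum_ec_e(|\hat f_e|+2M+2)$ is an upper bound on $\Phi$. Let
$$P=\operatorname{conv}\{(\varphi,\tau):\ \Phi(\varphi,\sigma)\le\tau\le\tau_{\max}\text{ for some labeling }(\varphi,\sigma)\}.$$
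This is the convex hull of finitely many polytopes $P_z\times[\sum_{e\notin B}c_ez_e,\ \tau_{\max}]$, so its vertices have polynomial encoding length.

Any linear function can be minimized over $P$ in polynomial time. If the coefficient of $\tau$ is positive, use Lemma 3. Otherwise, take $\tau=\tau_{\max}$ and the best corner of $[-M,M]^F$. By the equivalence of optimization and separation [12], $P$ has a polynomial separation algorithm. Adding one variable for each edge of $B$, we can therefore compute a point $(\bar\varphi,\bar\tau)\in P$ minimizing $\tau+L(\varphi)$. By Lemma 1 and (1),
$$\bar\tau+L(\bar\varphi)\le\mathrm{LB}.$$

*The rounding.* Let each edge $e\in B$ give weight $c_e$ to the face on each of its two sides, and let $\omega_i$ be the total weight of face $i$. Then $\sum_i\omega_i=2c(B)$. Using Lemma 3, compute a labeling $\lambda=(\varphi,\sigma)$ minimizing
$$\Psi(\lambda)=\Phi(\lambda)+\sum_i\omega_i|\varphi(i)-\bar\varphi(i)|,$$
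and output $\kappa(\lambda)$, which is admissible.

Since $(\bar\varphi,\bar\tau)\in P$, some random labeling has mean $\bar\varphi$ and expected value of $\Phi$ at most $\bar\tau$. Theorem 3 then gives
$$\Psi(\lambda)\le\mathbb E\,\Psi(\lambda^*)\le e^{16/K}\bar\tau+4Kc(B).$$
By (1) and the triangle inequality,
$$
\begin{aligned}
c\cdot\kappa(\lambda)&\le\Phi(\lambda)+L(\varphi)+2c(B)\\
&\le\Psi(\lambda)+L(\bar\varphi)+2c(B)\\
&\le e^{16/K}\mathrm{LB}+(4K+2)c(B).
\end{aligned}
$$
The choice of $K$ and $\beta$ concludes the proof. □

## 7. A light subgraph

**Theorem 5.** *For fixed $\varepsilon\in(0,1/2]$, one can find in polynomial time, in a planar graph $G$, a connected subgraph $G'$ containing $W$ such that*
$$c(E(G'))=O_\varepsilon(\mathrm{LB}(G))\qquad\text{and}\qquad\mathrm{LB}(G')\le(1+O(\varepsilon))\,\mathrm{LB}(G).$$

Theorem 1 follows by applying Theorem 4 to $G'$, with $\eta$ small enough in terms of $\varepsilon$, and rescaling $\varepsilon$.

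Preserving the distances within $W$ is not enough, because a solution may transfer bikes at balanced stations. We first study such transfers when only a few stations are involved.

### 7.1. Networks on few stations

Let $R$ be a connected graph with edge costs, and let $Z\subseteq V(R)$. A *network on $Z$* is a multigraph whose nodes are the vertices of $Z$ and some *free* nodes, each placed at a vertex of $R$. Its edges, called *links*, carry flows of absolute value at most $1$. Every free node has even degree and zero divergence. The cost of a link is the distance in $R$ between its ends.

A network $H'$ *replaces* $H$ if each vertex of $Z$ has the same divergence and the same degree parity in both, and vertices of $Z$ connected in $H$ are connected in $H'$. Two simple operations give replacements:

- merging a free node into a vertex of $Z$;
- a *detour* through $w\in Z$, which turns a link $uv$ into two links $uw,wv$ with the same flow.

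An admissible $z$ gives a network in $G$ on any $Z\supseteq W$: take $z_e$ copies of $e$ and share $f_e$ equally among them. Conversely, any network replacing this one gives an admissible vector when its links are routed along paths of $G$.

**Lemma 4.** *Fix $k$, and let $Q\subseteq V(R)$ with $1\le|Q|\le k$. One can compute in polynomial time a subgraph $R(Q)$ of cost $O_k(\operatorname{diam}Q)$ with the following property. Every network on $Q$ has a replacement, of no larger cost, in which each link incident with a free node can be routed in $R(Q)$ along a shortest path of $R$.*

*Proof.* We show first that every network $H$ on $Q$ has a replacement of no larger cost with at most $3k$ free nodes, incident with at most $14k$ links.

Call a link *saturated* if its flow is $\pm1$. By pushing flow around cycles, we may assume that the unsaturated links form a forest. A free node has even degree and zero divergence, so it cannot have exactly one unsaturated link. If it has exactly two, their outgoing flows add up to an even integer, hence to zero. All the leaves of the forest are thus in $Q$. Call a free node *branching* if it has at least three unsaturated links. There are at most $k$ such nodes, and their degrees in the forest add up to at most $3k$.

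At each free node, pair entering and leaving saturated links as far as possible. If there are exactly two unsaturated links, pair them too. Everything is then paired at a nonbranching free node. At a branching node with $j$ unsaturated links, fewer than $j$ saturated links remain unpaired. So at most $6k$ ends of links are unpaired at free nodes.

The pairs split $H$ into trails, each carrying a constant flow. A trail either is cyclic or has two ends, in $Q$ or at branching nodes. A cyclic trail that meets a trail with ends can be inserted into it and given its flow value. After doing so as often as possible, we discard the remaining cyclic trails, which lie in components avoiding $Q$.

Let $H'$ have one link for each trail, on the node set formed by $Q$ and the branching nodes. The divergences and parities are unchanged, and $H'$ has at most $2k$ components.

Suppose that two vertices of $Q$ are connected in $H$ but not in $H'$. Then two trails, whose links lie in different components of $H'$, meet at a node of $H$. Cut both trails there, and subdivide both links by a common new free node at that place. This merges two components, so it happens at most $2k$ times. At the end, $H'$ replaces $H$ and has at most $3k$ free nodes, of total degree at most $6k+8k$. By the triangle inequality it costs no more than $H$.

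There are $O_k(1)$ multigraphs with at most $14k$ links on $Q$ and at most $3k$ further nodes. For each of them, find by enumeration a cheapest placement of the further nodes, and add to $R(Q)$ a shortest path for each link. This placement costs at most $14k\operatorname{diam}Q$, since all the further nodes could be put at one vertex of $Q$. The links of $H'$ incident with free nodes form one of these multigraphs. Moving its free nodes to the chosen placement gives the required replacement. □

### 7.2. Construction of the subgraph

Let $T$ be a $2$-approximate Steiner tree on $W$. By (A2), $c(T)\le2\,\mathrm{LB}$. Apply Fact 2, and let $Z=V(T^+)$. Put into $G'$ the graph $T^+$ and the subset spanner of $Z$ given by Fact 3. Their cost is $O_\varepsilon(\mathrm{LB})$.

Set $\Lambda=\lceil e^{1/\varepsilon}\rceil$ and $A=6\Lambda/\varepsilon^2$. Consider a strip $R$ with paths $S,N$, and measure distances in $R$. For each $r\in\{2^j:j\in\mathbb Z\}$, choose inclusionwise maximal sets
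$$Y_r^S\subseteq V(S),\qquad Y_r^N\subseteq\{v\in V(N):\operatorname{dist}(v,S)>\varepsilon r\},$$
each with pairwise distances greater than $\varepsilon r$. Every vertex of $S\cup N$ is within $2\varepsilon r$ of $Y_r=Y_r^S\cup Y_r^N$.

Call $(r,w)$ *critical* if $w\in Y_r^N$ and $\operatorname{dist}(w,S)\le Ar$. For a critical pair, let
$$Q(r,w)=\{v\in Y_r:\operatorname{dist}(v,w)\le Ar\}.$$
The vertices of $Q(r,w)$ in $Y_r^S$ lie on a subpath of $S$ of length at most $4Ar$, and likewise for $N$. Hence $|Q(r,w)|\le2(4A/\varepsilon+1)$.

For each critical pair, add to $G'$ the subgraph $R(Q(r,w))$ of Lemma 4, which costs $O_\varepsilon(r)$. At the end, keep only the component containing $T$. A vertex $w$ satisfies $\varepsilon r<\operatorname{dist}(w,S)\le Ar$ for only $O_\varepsilon(1)$ values of $r$, so the construction takes polynomial time.

**Lemma 5.** *In each strip, the sum of $r$ over the critical pairs $(r,w)$ is $O_\varepsilon(c(N))$.*

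*Proof.* View the edges as segments. To $(r,w)$, assign the arc of $N$ of length $\varepsilon r/2$ that starts at $w$ and runs towards the first vertex of $N$. It exists because that vertex is on $S$ and $\operatorname{dist}(w,S)>\varepsilon r$. For a given $r$, these arcs are disjoint. On each of them, the distance to $V(S)$ lies between $\varepsilon r/2$ and $(A+1)r$. So a point of $N$ is covered for only $O(\log(A/\varepsilon))$ values of $r$. □

This proves that $c(E(G'))=O_\varepsilon(\mathrm{LB})$.

### 7.3. Moving a solution into the subgraph

*End of the proof of Theorem 5.* Take the network on $Z$ given by an optimal admissible vector. Each link incident with a free node lies in a strip. We treat each strip $R$ separately, as a network on $V(S)\cup V(N)$. For a free node $v$, let $\rho(v)>0$ be its distance to $S\cup N$.

*Forming clusters.* Choose $\theta$ uniformly in $[0,1)$, and sort the free nodes into classes by the value of $\lfloor\log_\Lambda\rho(v)+\theta\rfloor$. For each class there is a power of two $r$ such that $r\le\rho(v)<2\Lambda r$ on the class. Split the class into *clusters* by Fact 4, with $\Delta=\Lambda r/\varepsilon$.

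Consider a link $uv$ of cost $\ell$ between free nodes, with $\rho(u)\le\rho(v)$. Its ends fall in different classes with probability at most
$$\log_\Lambda\frac{\rho(v)}{\rho(u)}\le\frac{\varepsilon\ell}{\rho(u)}.$$
Within a class we have $\rho(u)<2\varepsilon\Delta$, so they are separated with probability $O(\varepsilon\ell/\rho(u))$. If they end in different clusters, make a detour through the vertex of $S\cup N$ nearest to $u$. This adds at most $2\rho(u)$, hence $O(\varepsilon\ell)$ in expectation. We fix an outcome in which the total cost grows by a factor $1+O(\varepsilon)$. No link now joins two clusters.

*Attaching each cluster to few vertices.* Let $X$ be a cluster with parameters $r,\Delta$. Pick a node of $X$, its nearest vertex on $S\cup N$, and a vertex $s\in Y_r$ within $2\varepsilon r$ of the latter. All of $X$ is within $3\Delta$ of $s$.

A link $vw$ from $X$ to $S\cup N$ has cost $\ell\ge r$.

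- If $\ell\le\Delta/\varepsilon$, make a detour through a vertex of $Y_r$ within $2\varepsilon r$ of $w$. This adds at most $4\varepsilon r\le4\varepsilon\ell$.
- If $\ell>\Delta/\varepsilon$, make a detour through $s$. This adds at most $6\Delta\le6\varepsilon\ell$.

The links incident with $X$ now form a network on a set $Q_X\subseteq Y_r$. The vertices of $Q_X$ are within $4\Delta+\Delta/\varepsilon\le3\Delta/\varepsilon$ of $s$, so $\operatorname{diam}Q_X\le Ar$.

*Replacing each cluster.* Suppose first that $Q_X\subseteq V(S)$. The position along $S$ is a $(1+\varepsilon)$-Lipschitz map from $V(S)$ to $[0,c(S)]$. Extend it to $V(R)$ with the same constant and range. This places the nodes of $X$ along $S$, and stretches each link by a factor at most $1+\varepsilon$.

Choose a uniform threshold in each edge of $S$. Send the nodes placed in that edge before the threshold to its first end, and the others to its second end. This rounding is monotone and preserves the mean position of every node, so it preserves the expected length of every link. Thus the nodes of $X$ can be merged into vertices of $S$ with the loss of a factor at most $1+\varepsilon$. The case $Q_X\subseteq V(N)$ is the same.

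In the remaining case, $Q_X$ contains a vertex $w\notin V(S)$, which is in $Y_r^N$, and also a vertex of $S$. Then $(r,w)$ is critical and $Q_X\subseteq Q(r,w)$. We replace the network of $X$ by the one given by Lemma 4, at no extra cost.

Now every link incident with a free node can be routed in $G'$ at its own cost. Every other link joins two vertices of $Z$, and can be routed in the subset spanner at $1+\varepsilon$ times its cost. We obtain an admissible vector of $G'$ of cost $(1+O(\varepsilon))\mathrm{LB}$. □

This completes the proofs of Theorems 1 and 2.

## 8. Open questions

### 8.1. Stations without a reserve

Does the planar SSBP have an approximation scheme for arbitrary stocks? The remark of Section 4 shows that a lower bound stronger than LB would be needed. Since LB depends on the stocks only through $x-y$, our results do give a route of cost at most $(1+\varepsilon)\mathrm{OPT}$ for every planar instance, provided that each station $v$ is lent $C\deg(v)$ bikes for the night.

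### 8.2. Crossings without a station

As in [5], bikes may be left at every vertex. If some vertices are mere crossings, the mixing of Section 5 may create transfers at forbidden places. We do not know whether Theorem 3 has an analogue in this case.

### 8.3. Running time

The exponent of our algorithm depends on $\varepsilon$ through Lemmas 3 and 4. Can it be made independent of $\varepsilon$ when $C$ is written in binary?
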